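# Sequential Consensus for Hit Enrichment Curves, with Near-Minimax Loss at Every Testing Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual screening algorithms are usually compared through their hit enrichment curves on a benchmark, so that one of them can be chosen for a new screen. We ask how well a screen can do with no benchmark at all. Suppose that $m$ algorithms rank a library of $n$ ligands, and that ligands are tested one at a time, with each result known before the next test. We construct a randomized testing order, SeqCon, that uses no training data and does not know the testing budget. For every assignment of activities, with probability at least $1-\alpha$ and simultaneously for all $k$, its first $k$ tests find at least
$$H-c\log n\sqrt{\kappa H\log(mn/\alpha)}$$
active ligands. Here $H$ is the value at $k$ of the least concave majorant of the $m$ hit count curves, $\kappa\le m$ is an effective number of algorithms computed from the rankings, and $c$ is an absolute constant. For every integer $\kappa\ge2$ we give rankings on which no procedure can improve the coefficient of $\sqrt H$ in the expected loss by more than a factor of order $(\log n)^{3/2}$, even with a known budget. The constant $c$ is large, so these are results about rates.

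*Keywords:* Virtual Screening; Consensus Scoring; Early Enrichment; Ranking Algorithm; Active Search; Regret

## 1 Introduction

A virtual screen orders a library of ligands so that the active ones, it is hoped, are tested first. Its success is recorded by the hit enrichment curve, which counts the actives found as testing proceeds. Many docking programs and structure-activity models can supply an order, and an investigator must decide which to trust.

Ash and Hughes-Oliver (2019) put this comparison on a statistical footing. They give tests and confidence bands for the difference between two hit enrichment curves, allowing for estimated score thresholds and for correlation between algorithms. Their case study on the target PPARg asks whether a consensus score improves on the docking scores from which it was built.

Their paper also shows why even a correct comparison may not settle the choice. Benchmarks are often unrepresentative of the library to be screened. The verdict depends on the testing fraction, which cannot always be fixed in advance. And benchmarks are least informative at the earliest fractions, which matter most. The investigator would like a single testing order that is nearly as good as the best algorithm on the library at hand, wherever testing happens to stop.

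We construct such an order by using the results of the screen as they arrive. There are three complications.

1. Activity is observed only by testing, so every test spent on learning counts against the curve.
2. Curves cross. Different algorithms are best at different fractions and their top lists overlap in arbitrary ways, whereas our tested sets must be nested.
3. Actives are rare. A useful bound on the loss must scale with the number of hits available at the fraction in question, not with the size of the library or the number of tests.

Earlier work treats these complications separately. The ROC convex hull of Provost and Fawcett (2001) is the classical target when curves cross, but it is built from labeled data and its selections need not be nested. Omniprediction (Gopalan et al. 2022) gives one predictor that competes at all decision thresholds. Near-optimal square-root rates are known for it (Okoroafor et al. 2025; Gibbs and Tibshirani 2025), when every label or a labeled training sample is observed.

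In apple tasting (Helmbold et al. 2000), only selected items reveal their labels. Raman et al. (2024) obtain square-root regret in that model for one fixed loss, and Devale et al. (2026) let the learner choose the order of the items. Budgeted contextual bandits (Badanidiyuru et al. 2014) take the budget as an input. Adaptive merging of ranked lists is used in information retrieval (Aslam et al. 2003; Losada et al. 2017), and Bayesian active search (Garnett et al. 2012) maximizes hits under a model for activity. We know of no earlier procedure with a square-root guarantee along the entire curve, for arbitrary activities, when the only information comes from its own tests.

Section 2 defines sequential procedures and the curve with which they compete. Section 3 states the main theorem and presents SeqCon. Section 4 gives lower bounds. Section 5 returns to the comparison of algorithms, and Section 6 discusses methods and limitations. Both theorems are proved in the Appendix.

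## 2 Evaluation of Sequential Screening Procedures

The library consists of ligands $1,\dots,n$, with $n\ge3$. Ligand $i$ has activity $X_i\in\{0,1\}$, and $X(S)=\sum_{i\in S}X_i$. Activities are fixed and unknown, and nothing else is assumed about them. Our upper bound therefore holds, by conditioning, under any probability model for activities and scores, including models with dependent ligands.

Each of $m$ algorithms ranks the library, with ties broken before testing starts. Let $C_{jk}$ be the set of the top $k$ ligands of algorithm $j$, and let $\mathcal C=\{C_{jk}:1\le j\le m,\ 0\le k\le n\}$. The hit count of algorithm $j$ is $H_j(k)=X(C_{jk})$. With $n^+$ actives in the library, its hit enrichment curve plots the recall $\widehat\theta_{jr}=H_j(k)/n^+$ against $r=k/n$.

A *sequential procedure* repeatedly chooses an untested ligand and observes its activity. The choice may depend on the rankings, on earlier results and on independent random numbers. Let $Q(k)$ be the number of actives found in its first $k$ tests.

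We compare $Q$ with the least concave majorant of $\max_jH_j$, namely
$$H^*(k)=\max\big\{E\,X(C):\ C\text{ a random member of }\mathcal C\text{ with }E|C|=k\big\}.\tag{1}$$
This is at least the count of the best algorithm at $k$. It can be strictly larger where curves cross, or where an algorithm places inactive artifacts at the very top of its list.

Agreement between algorithms enters through
$$\kappa=\max_{1\le k\le n}\frac{|C_{1k}\cup\dots\cup C_{mk}|}{k}.$$
We call $\kappa$ the *effective number of algorithms*. It lies between $1$ and $m$, equals $1$ for identical rankings, and is computed without any test. It is a finite-library analogue of the disagreement coefficient of Hanneke (2007). If $\rho_i$ is the best rank given to ligand $i$ by any algorithm, then for every positive integer $k$,
$$\min(k,n)\le|\{i:\rho_i\le k\}|\le\kappa k.\tag{2}$$

## 3 Combine Competing Algorithms along the Entire Curve

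**Theorem 1:** There is an absolute constant $c$ with the following property. For any $m$ rankings of $n\ge3$ ligands, any $\alpha\in(0,1)$ and any activities, the procedure SeqCon defined below satisfies, with probability at least $1-\alpha$,
$$Q(k)\ \ge\ H^*(k)-c\log n\,\sqrt{\kappa\,H^*(k)\log(mn/\alpha)}\qquad\text{for all }k=1,\dots,n.\tag{3}$$
The procedure uses only the rankings, $\alpha$, and the results of its own tests.

The construction puts a price $\lambda$ on each test and gradually lowers it. We call $\lambda$ the *level*. It plays the role of the threshold-specific activity rate in Ash and Hughes-Oliver (2019). The *surplus* of a set $S$ is
$$G_\lambda(S)=X(S)-\lambda|S|.$$
We aim to maintain two properties. The untested part of any top list should have little surplus, and the ligands tested outside any top list should have little deficit. Together these show that no top list has much more surplus than the tested set.

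The properties are enforced on a family $\mathcal A$, which consists of all sets
$$C'\cap\{i:u<\rho_i\le v\}\cap\{i:u'<i\le v'\}.$$
Here $C'$ is a member of $\mathcal C$ or the complement of one, and $u,v,u',v'\in\{0,\dots,n\}$. Thus $|\mathcal A|\le2m(n+1)^5$. Throughout,
$$L=\log n,\qquad \ell=\log(m/\alpha)+20\log n.$$

### 3.1 Phase: Decide gradually when each ligand will be tested

A phase takes a set of at most $N$ untested ligands and a ceiling $\mu\in(0,1]$. It uses the $n+1$ equally spaced levels from $\mu$ down to $\mu/2$, and the learning rate
$$\eta=\min\Big\{\frac12,\ \sqrt{\frac{\ell}{64\mu NL}}\Big\}.$$
For each ligand, each level is *rejected*, *open* or *accepted*. All levels start open. Rejected levels always lie above open ones, and accepted levels lie below both. Accepting a level is a promise to test the ligand by the time that level is finished.

The phase makes one *pass* for each level $\lambda$, in decreasing order. A pass takes the ligands in increasing order of $i$. While ligand $i$ is untested and $\lambda$ is not rejected for it, we test it if it has no open level, and otherwise *review* it.

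**A review.** Let $J$ be the set of open levels of ligand $i$, and put
$$\Delta=\max J-\min J,\qquad J^+=\{\lambda\in J:\lambda\ge\max J-\Delta/3\},\qquad J^-=\{\lambda\in J:\lambda\le\min J+\Delta/3\}.$$
Let $\bar q=\min\{1,12\eta\mu/\Delta\}$, with $\bar q=1$ if $\Delta=0$. For a number $y\in[2\eta,1]$ specified below, let $q=\min(y,\bar q)$. Exactly one of three actions is taken:

- with probability $1-y$, reject the levels in $J^+$;
- with probability $y-q$, accept the levels in $J^-$;
- with probability $q$, test the ligand now and accept all of $J$.

Since $\Delta\le\mu/2$, we always have $q\ge2\eta$.

**Weights.** There is a *constraint* $e=(A,\lambda,\pm)$ for each $A\in\mathcal A$, each level and each sign.

- The constraint $(A,\lambda,+)$ is *charged* $z_e(X_i)=X_i-\lambda$ when $\lambda$ is rejected for a ligand $i\in A$.
- The constraint $(A,\lambda,-)$ is charged $z_e(X_i)=\lambda-X_i$ when $\lambda$ is accepted for a ligand $i\in A$.

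Charges appear only in the analysis and need not be observed. The probability $p_e$ that $e$ is charged in the present review is known. For $i\in A$ it is
$$p_e=\begin{cases}1-y&\text{for sign }+\text{ and }\lambda\in J^+,\\ y&\text{for sign }-\text{ and }\lambda\in J^-,\\ q&\text{for sign }-\text{ and }\lambda\in J\setminus J^-,\end{cases}$$
and $p_e=0$ in all other cases.

Each constraint has a weight $W_e$, equal to $1$ at the start of the phase. Weights change only when a review ends in a test, and then
$$W_e\leftarrow\frac{W_e}{1-\eta p_ez_e(X_i)/q}.\tag{4}$$
Note that $|\eta p_ez_e/q|\le1/2$.

**The choice of $y$.** Let $\varphi(h)=h/(1-h)$. If $X_i=x$, the expected change in total weight is
$$F_x(y)=q\sum_eW_e\,\varphi\big(\eta p_ez_e(x)/q\big).$$
If $F_1(2\eta)\le F_0(2\eta)$, take $y=2\eta$. Otherwise take a solution of $F_1(y)=F_0(y)$. A solution exists by continuity: at $y=1$ only constraints of sign $-$ can be charged, so $F_1(1)\le F_0(1)$.

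Every review removes at least a third of the open range. A ligand is therefore reviewed only $O(\log n)$ times, although there are $n+1$ passes. This keeps the cost of learning from accumulating over the levels.

### 3.2 Sweep: Adjust for the rarity of actives

A sweep of a pool $P$ of $N$ ligands runs phases with ceilings $\mu=1,\frac12,\frac14,\dots$. Each phase starts afresh on the untested part of $P$. Once $\mu\le1/n$ we have $\eta=1/2$ and $q=1$, so every remaining ligand is tested. A sweep therefore has at most $\lceil\log_2n\rceil+1\le n$ phases. Its *current level* is the level of the pass in progress.

### 3.3 SeqCon: Adjust for an unknown testing fraction

A sweep of the whole library would be too costly at early fractions. A sweep of the top lists alone could overlook actives lower down. SeqCon sweeps the top lists together with a thin sample of the rest, and enlarges the pool early if the sample has earned enough surplus to pay for doing so.

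Let $B=\lceil\log_2n\rceil$, and define
$$Y_s=\{i:2^{s-1}<\rho_i\le2^s\},\qquad D_b=\{i:\rho_i>2^b\},\qquad R_b(\lambda)=1500\Big\{L\sqrt{\kappa\ell\,2^b\lambda}+\ell\sqrt L\Big\}.$$
SeqCon runs stages $b=0,1,\dots,B$. The pool $P_b$ contains every untested ligand with $\rho_i\le2^b$. For $s>b$, it contains each untested ligand of $Y_s$ independently with probability $2^{b-s}$.

Stage $b$ is a sweep of $P_b$. Let $T_b$ be the set tested so far in this stage, and let $\lambda$ be the current level. A *check* is made at the start of every pass and after every test. The stage stops at the first check at which either

(i) the total number of tests in all stages has reached $\min(2^b,n)$, or

(ii) $G_\lambda(T_b\cap D_b)\ge6R_b(\lambda)$.

By (2), rule (i) applies no later than the moment the pool is exhausted. Since $D_B$ is empty, the last stage continues until the whole library has been tested.

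## 4 Lower Bounds

### 4.1 Bounds for Arbitrary Procedures

**Theorem 2:** Let $\kappa\ge2$, $g\ge1$ and $w\ge1$ be integers, and put $k=gw$, $n=\kappa k$ and $m=\kappa^g$. There are $m$ rankings of $n$ ligands, with effective number $\kappa$, for which the following holds. For every $h$ with $\kappa g/200\le h\le k/4$, there is a joint distribution of the activities and an index $j^*$ such that $E\,H_{j^*}(k)\le2h$ and every sequential procedure has
$$E\{H_{j^*}(k)-Q(k)\}\ \ge\ \frac1{230}\sqrt{\kappa\,h\,\frac{\log m}{\log\kappa}}.$$
The procedure may know $k$ and the distribution.

Take $w\ge\kappa/50$, so that the range of $h$ is not empty. Suppose that a procedure guarantees $H_j(k)-E\,Q(k)\le\beta\sqrt{H_j(k)}$ on these rankings, for all $j$ and all activities. Jensen's inequality then gives
$$\beta\ge\frac1{330}\sqrt{\kappa\log m/\log\kappa}.$$
Theorem 1 with $\alpha=1/n$ gives such a guarantee with $\beta=O\big(\log n\sqrt{\kappa\log(mn)}\big)$; see (5) below. Since $\kappa\le\min(m,n)$, the two coefficients differ by a factor $O((\log n)^{3/2})$. In the worst case, competing along the entire curve thus costs at most logarithmic factors more than competing at one known fraction.

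### 4.2 Bounds for Fixed Consensus Scores and Interleaving

Two familiar kinds of procedure can lose a constant fraction of the hits. Divide $2mw$ ligands into $m$ blocks of size $2w$, and let algorithm $j$ rank block $j$ first. Choose one algorithm uniformly at random, and let the actives be the ligands it ranks in positions $w+1,\dots,2w$. That algorithm finds $w$ actives in $2w$ tests.

A consensus computed from scores alone, such as the maximum z-score or the minimum rank, succeeds on each test with probability at most $1/m$. Hence $E\,Q(2w)\le2w/m$.

Next consider a procedure that chooses among the algorithms adaptively, but always tests the highest untested ligand of the chosen list. In $2w$ tests it can get past position $w$ in only one list, and it sees no actives before doing so. Hence $E\,Q(2w)\le w/m$.

In contrast, for fixed $m$ and $\alpha=1/n$, SeqCon has $E\,Q(2w)=(1-o(1))w$ as $w\to\infty$.

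## 5 Revisit the Comparison of Algorithms

Write $\beta=c\log n\sqrt{\kappa\log(mn/\alpha)}$. The function $u\mapsto\max(u-\beta\sqrt u,0)$ is nondecreasing, so (3) implies
$$Q(k)\ge H_j(k)-\beta\sqrt{H_j(k)}\qquad\text{for all }j\text{ and }k.\tag{5}$$

**Recall.** By (5), the recall of SeqCon is at least $\widehat\theta_{jr}-\beta(\widehat\theta_{jr}/n^+)^{1/2}$. When $\widehat\theta_{jr}\le1/2$, the square root is within a factor $\sqrt2$ of the binomial standard error. Apart from the factor $\beta$, the loss from having no benchmark has the size of that standard error on a fully tested copy of the library.

**Two correlated algorithms at one fraction.** If $m=2$ and $k$ is fixed in advance, first test $C_{1k}\cap C_{2k}$, and then apply SeqCon to the remaining ligands. By (5), the loss against the better algorithm is at most
$$c\log n\sqrt{2\log(2n/\alpha)}\ \sqrt{X(C_{1k}\triangle C_{2k})}$$
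with probability at least $1-\alpha$. The last factor is the denominator of the McNemar statistic used by Ash and Hughes-Oliver (2019).

**Summary measures.** Take any weights $1\ge w_1\ge\dots\ge w_n\ge w_{n+1}=0$. Score an order by giving credit $w_k$ for an active found on test $k$. SeqCon scores $M=\sum_k(w_k-w_{k+1})Q(k)$, and algorithm $j$ scores the corresponding sum $M_j$. By (5) and the Cauchy–Schwarz inequality,
$$M\ge M_j-\beta\sqrt{M_j},$$
simultaneously for all $j$ and all such weights. For a given library, RIE, BEDROC and the area under the ROC curve are increasing affine functions of scores of this form (Truchon and Bayly 2007). One order therefore competes under all of them, for every value of their tuning parameters.

**Sharing a budget among algorithms.** There are at most $(n+1)^m$ unions $C_{1k_1}\cup\dots\cup C_{mk_m}$. Each is a top list of a ranking formed by repeatedly taking the highest unused ligand of some algorithm. The $t$th ligand of such a ranking has $\rho_i\le t$, so adding these rankings leaves $\kappa$ unchanged. Applied to the enlarged collection, SeqCon competes with the best union of each size. The only change in (3) is that $\log(mn/\alpha)$ becomes $O(m\log n+\log(1/\alpha))$.

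## 6 Discussion

Theorems 1 and 2 determine, up to logarithmic factors, the worst-case price of not knowing which algorithm is best. It is the square root of the product of three quantities: the number of hits available, the effective number of algorithms, and the logarithm of their actual number. One testing order attains this at all fractions. Adding many similar algorithms is cheap, because it changes mainly $\log m$.

Several ingredients are borrowed. Importance-weighted multiplicative updates, and the change-of-measure approach to the lower bound, follow Auer et al. (2002). Products of linear factors that give second-order bounds are from Cesa-Bianchi et al. (2007). Keeping one weight per constraint and balancing the two possible outcomes is standard in online omniprediction (Okoroafor et al. 2025; Gibbs and Tibshirani 2025). Testing with probability inversely proportional to a gap goes back to Abe and Long (1999). The steps specific to this problem are the gradual commitment in Section 3.1, which makes learning compatible with testing in order of level, and the stage rule in Section 3.3, which pays for exploration at large scales out of hits already found.

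There are real limitations. The constant produced by the proof is far too large for (3) to be informative at realistic screen sizes, and certainly for the PPARg data with its 85 actives. As written, the procedure keeps $O(mn^6)$ weights, and we have not evaluated it numerically. We have also assumed that results are error-free and arrive one at a time. It remains open to obtain practical constants, to treat testing in plates, and to extend the McNemar-type bound of Section 5 to the entire curve.

---

# SUPPLEMENTARY MATERIAL

## Appendix A: Proof of Theorem 1

We analyze in turn a review, a phase, a sweep and a stage, and then combine the stages. A sweep that is interrupted is regarded as the initial part of a sweep run to completion. This is legitimate because the activities are fixed.

### A.1 One review

**Lemma 1:** Let $W=\sum_eW_e$ before a review. For the chosen $y$,
$$\max\{F_0(y),F_1(y)\}\le26\eta^2\mu W.$$

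*Proof.* Suppose first that $y=2\eta$ and $F_1\le F_0$. Then $q=y=2\eta$. At $x=0$, constraints of sign $+$ contribute nothing positive. A constraint of sign $-$ contributes at most $qW_e\varphi(\eta\mu)\le4\eta^2\mu W_e$. This proves the bound in this case.

Otherwise $F_0=F_1$. Let $\nu=(\min J+\max J)/2$, and let $\xi$ be Bernoulli with mean $\nu$. The common value of $F_0$ and $F_1$ equals $E\,F_\xi$. Every level satisfies $\lambda\le\mu\le2\nu$, so
$$E(\xi-\lambda)^2=\nu-\lambda(2\nu-\lambda)\le\mu.$$
Since $\varphi(h)\le h+2h^2$ for $|h|\le1/2$,
$$E\,F_\xi\le\sum_eW_ef_e,\qquad f_e=\eta p_e\,E z_e(\xi)+\frac{2\eta^2\mu p_e^2}{q}.$$
A constraint with level in $J$ and $p_e=q$ has
$$f_e\le\eta q\Delta/2+2\eta^2\mu\le8\eta^2\mu,\tag{6}$$
because $q\Delta\le12\eta\mu$.

*Case $y>\bar q$.* Here $\Delta>0$ and $q=12\eta\mu/\Delta$. Constraints of sign $+$ with level in $J^+$, and constraints of sign $-$ with level in $J^-$, have $Ez_e(\xi)\le-\Delta/6$. For these,
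$$f_e\le\eta p_e\big(-\Delta/6+2\eta\mu/q\big)=0.$$
Every other constraint with $p_e>0$ is covered by (6).

*Case $y\le\bar q$.* Here $q=y$. Let $W^+$ and $W^-$ be the total weights of the constraints of each sign that have $p_e>0$. Those of sign $-$ have $p_e=q$ and contribute at most $8\eta^2\mu W^-$, by (6). On $[-1/2,1/2]$ we have $4/9\le\varphi'\le4$. Hence
$$0=F_1-F_0\ge\tfrac49\eta(1-y)W^+-4\eta yW^-,$$
so $(1-y)W^+\le9yW^-$. The constraints of sign $+$ with $p_e>0$ have $Ez_e(\xi)\le0$. They therefore contribute at most
$$2\eta^2\mu(1-y)^2W^+/y\le18\eta^2\mu W^-.$$
Adding the two contributions proves the lemma. ∎

### A.2 One phase

Let $K=4m(n+1)^6$, an upper bound on the number of constraints, and let
$$R^0(\mu)=65\sqrt{\mu NL\ell}+8\ell.$$

**Lemma 2:** Run a phase on a set $P'$ of at most $N$ ligands. Let $T^\lambda$ be the set it has tested by the end of pass $\lambda$. With probability at least $1-2Ke^{-\ell}$, for every level $\lambda$ and every $A\in\mathcal A$,
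$$G_\lambda\big(A\cap(P'\setminus T^\lambda)\big)\le R^0(\mu),\qquad G_\lambda(A\cap T^\lambda)\ge-R^0(\mu).$$

*Proof.* Measured in grid steps, the span $\Delta$ of a ligand is an integer that starts at $n$. A review with $\Delta>0$ either tests the ligand or multiplies the span by at most $2/3$. A review with $\Delta=0$ leaves no open level. Each ligand is thus reviewed at most $2+\log_{3/2}n\le5L$ times, and the phase has at most $5NL$ reviews. By Lemma 1, the final weights satisfy
$$E\sum_eW_e\le K\exp(130\eta^2\mu NL).\tag{7}$$

Let $V_e$ be the product of the factors $1+\eta z_e$ over all charges to $e$ so far. By (4), a review multiplies $V_e/W_e$ by
$$\big\{1+\eta z_eI(e\text{ charged})\big\}\Big\{1-\frac{\eta p_ez_e}{q}I(\text{tested})\Big\}.$$
The conditional expectation of this factor is
$$1-\frac{\eta^2p_ez_e^2}{q}\Pr(e\text{ charged and ligand tested})\le1.$$
So at the end of the phase $E\sum_eV_e/W_e\le K$. Apply Markov's inequality to this bound and to (7). With probability at least $1-2Ke^{-\ell}$,
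$$\log V_e\le2\ell+130\eta^2\mu NL\qquad\text{for all }e.\tag{8}$$

Fix a constraint with level $\lambda$. Let $S$ be the set of ligands that charge it, each of which does so once, and let $Z$ be its total charge. We may suppose that $Z\ge0$. For either sign, $X(S)\le Z+\lambda|S|$, and so
$$\sum_{i\in S}z_e(X_i)^2\le X(S)+\lambda|S|\le Z+2\mu N.$$
The inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives $\log V_e\ge\eta Z/2-2\eta^2\mu N$. Together with (8),
$$Z\le4\ell/\eta+264\eta\mu NL\le R^0(\mu).$$

It remains to identify the charges. A ligand tested in pass $\lambda'$ has every higher level rejected and every level at most $\lambda'$ accepted. A ligand that is not tested in the phase has all levels rejected. Thus $\lambda$ is accepted exactly for the ligands in $T^\lambda$, and rejected for the rest of $P'$. The total charges to $(A,\lambda,+)$ and $(A,\lambda,-)$ are therefore $G_\lambda(A\cap(P'\setminus T^\lambda))$ and $-G_\lambda(A\cap T^\lambda)$. ∎

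### A.3 One sweep

Let $R(\lambda)=500\sqrt{\lambda NL\ell}+32\ell$.

**Lemma 3:** Suppose that the conclusion of Lemma 2 holds for every phase of a sweep of $P$. At any moment, let $\lambda$ be the current level and $T$ the set tested so far in the sweep. Then for all $A\in\mathcal A$ and $0<\lambda'\le\lambda$,
$$G_\lambda\big(A\cap(P\setminus T)\big)\le R(\lambda),\qquad G_{\lambda'}(A\cap T)\ge-R(\lambda').$$

*Proof.* Let $\mu$ be the current ceiling, so that $\lambda\le\mu\le2\lambda$. Let $\lambda^+$ be the preceding level of this phase, with $T^{\lambda^+}=\emptyset$ during its first pass. For some $u$, the set tested so far in this phase is
$$\big(T^\lambda\cap\{i\le u\}\big)\cup\big(T^{\lambda^+}\cap\{i>u\}\big).$$
Both $A\cap\{i\le u\}$ and $A\cap\{i>u\}$ belong to $\mathcal A$.

For the first inequality, the part with $i\le u$ contributes at most $R^0(\mu)$. The part with $i>u$ contributes at most:

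- $R^0(\mu)+n(\lambda^+-\lambda)\le R^0(\mu)+1$, if $\lambda<\mu$;
- $R^0(2\mu)$, if $\lambda=\mu<1$, by the last pass of the preceding phase;
- $0$, if $\lambda=\mu=1$.

The total is at most $2R^0(4\lambda)+1\le R(\lambda)$.

For the second inequality we use the fact that, since $X(S)\ge0$,
$$G_{\lambda_1}(S)\ge(\lambda_1/\lambda_2)\,G_{\lambda_2}(S)\qquad\text{for }0<\lambda_1\le\lambda_2.\tag{9}$$
The current phase contributes at least $-2R^0(2\lambda)$ to $G_\lambda(A\cap T)$, because $G_\lambda\ge G_{\lambda^+}$. Earlier phases ended at levels $2^v\mu$ with distinct integers $v\ge0$. By (9) and Lemma 2, such a phase contributes at least
$$-\frac{\lambda}{2^v\mu}R^0(2^{v+1}\mu)\ \ge\ -65\sqrt2\,2^{-v/2}\sqrt{\lambda NL\ell}-8\ell\,2^{-v}.$$
Since $65\sqrt2\,\{2+(1-2^{-1/2})^{-1}\}<500$, summation gives $G_\lambda(A\cap T)\ge-R(\lambda)$. The claim for $\lambda'$ follows from (9), because $(\lambda'/\lambda)R(\lambda)\le R(\lambda')$. ∎

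### A.4 One stage

Let $U$ be a sum of independent Bernoulli variables with mean $\omega$. By the Chernoff and Bernstein inequalities, each of
$$U\ge\omega-\sqrt{2\ell\omega},\qquad U\le\omega+\sqrt{2\ell\omega}+\ell\tag{10}$$
fails with probability at most $e^{-\ell}$.

Write $T_{<b}$ for the set tested before stage $b$, and $T_{\le b}=T_{<b}\cup T_b$. Let $\mathcal E$ be the event that the following hold in every stage $b$, with means taken conditionally on the earlier stages.

- The conclusion of Lemma 2 holds in every phase.
- The second inequality in (10) holds for $|P_b|$.
- For every $S=(C\cap Y_s)\setminus T_{<b}$ with $C\in\mathcal C$ and $b<s\le B$, the first inequality in (10) holds for $X(S\cap P_b)$, and the second holds for $|S\cap P_b|$.

There are at most $n$ stages, each with at most $n$ phases. A union bound gives
$$\Pr(\mathcal E^c)\le10m(n+1)^8e^{-\ell}\le\alpha.$$
The rest of the proof is deterministic and takes place on $\mathcal E$.

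By (2), the mean of $|P_b|$ is at most $\kappa2^b(B+1)\le4\kappa2^bL$. Hence $|P_b|\le8\kappa2^bL+2\ell$. It follows that the function $R$ of stage $b$ satisfies $R(\lambda)\le R_b(\lambda)$ for $\lambda\le1$. At any check of stage $b$, with current level $\lambda$, Lemma 3 now gives for all $A\in\mathcal A$
$$G_\lambda\big(A\cap(P_b\setminus T_b)\big)\le R_b(\lambda),\tag{11}$$
$$G_{\lambda'}(A\cap T_b)\ge-R_b(\lambda')\qquad\text{for }0<\lambda'\le\lambda.\tag{12}$$

The next lemma extends (11) from the pool to the whole library.

**Lemma 4:** At any check of stage $b$, including the one at which it stops, every $C\in\mathcal C$ satisfies
$$G_\lambda(C\setminus T_{\le b})\le\big(1+100\,|C|\,2^{-b}\big)R_b(\lambda).$$

*Proof.* Write $G=G_\lambda$ and $R_b=R_b(\lambda)$. We first show that
$$G(T_b\cap D_b)\le7R_b.\tag{13}$$
This is clear at the first check. At a later check, rule (ii) had not applied at the preceding one. Since then either one ligand has been tested, or the level has fallen by at most $\lambda/n$. The surplus has therefore risen by at most $1$, and is at most $6\sqrt{1+1/n}\,R_b+1\le7R_b$.

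The untested ligands of $C$ with $\rho_i\le2^b$ all lie in the pool. By (11), their surplus is at most $R_b$.

Every ligand of $C$ has $\rho_i\le|C|$. The remaining ligands of $C$ therefore lie in sets $Y_s$ with $s>b$ and $2^{s-1}<|C|$. Fix such an $s$, and put $S=(C\cap Y_s)\setminus T_{<b}$ and $p=2^{b-s}$.

The set $D_b\setminus(C\cap Y_s)$ is the disjoint union of three members of $\mathcal A$:
$$\{2^b<\rho_i\le2^{s-1}\},\qquad Y_s\setminus C,\qquad\{\rho_i>2^s\}.$$
By (12) and (13), $G(S\cap T_b)\le10R_b$. Adding (11) gives $G(S\cap P_b)\le11R_b$.

Let $\Psi=pG(S)$, and suppose that $\Psi\ge0$. By (2), $p|S|\le\kappa2^b$, and so $pX(S)\le\Psi+\lambda\kappa2^b$. Using (10), $\lambda\le1$ and $\sqrt{2\ell\Psi}\le\Psi/2+\ell$, we obtain
$$\begin{aligned}G(S\cap P_b)&\ge\Psi-\sqrt{2\ell(\Psi+\lambda\kappa2^b)}-\lambda\sqrt{2\ell\kappa2^b}-\ell\\&\ge\Psi/2-2\sqrt{2\ell\lambda\kappa2^b}-2\ell\\&\ge\Psi/2-R_b/2.\end{aligned}$$
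Thus $\Psi\le23R_b$, and this also holds if $\Psi<0$. By (12),
$$G(S\setminus T_b)=G(S)-G(S\cap T_b)\le23R_b/p+R_b\le24\cdot2^{s-b}R_b.$$
The sum of $2^s$ over the relevant $s$ is at most $4|C|$, which completes the proof. ∎

### A.5 Combining the stages

Fix $k\in\{1,\dots,n\}$. Let $C$ be a random member of $\mathcal C$ that attains the maximum in (1). In this subsection, $E$ averages over $C$ only.

Let $a$ be the stage that contains the $k$th test, and cut this stage off at the check following that test. For $b\le a$, let $T_b$ and $\lambda_b$ be the tested set and the level at the last check of stage $b$. Then $|T_{\le b}|\le2^b$, $|T_{\le a}|=k$ and $X(T_{\le a})=Q(k)$.

Call a stage $b\le a$ *small* if $2^b<100k$, and *large* otherwise. Stage $0$ is small. Put
$$\delta_b=\begin{cases}100\cdot2^{-b}R_b(\lambda_b)&\text{if }b\text{ is small},\\0&\text{if }b\text{ is large},\end{cases}\qquad\qquad\lambda=\min_{b\le a}(\lambda_b+\delta_b).$$
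Let $d$ attain the minimum. Because $E|C|=k$, the price terms cancel in $E\,G_\lambda(C)-G_\lambda(T_{\le a})$, and so
$$H^*(k)-Q(k)=E\,G_\lambda(C\setminus T_{\le d})-\sum_{b\le d}E\,G_\lambda(T_b\setminus C)-\sum_{d<b\le a}G_\lambda(T_b).\tag{14}$$

*The first term.* We have $\lambda=\lambda_d+\delta_d$ and $E|C\setminus T_{\le d}|\ge k-2^d$. By Lemma 4,
$$E\,G_\lambda(C\setminus T_{\le d})\le(1+100k2^{-d})R_d(\lambda_d)-\delta_d(k-2^d).$$
This is at most $101R_d(\lambda)$ if $d$ is small, and at most $2R_d(\lambda)\le2R_a(\lambda)$ if $d$ is large.

*Small stages.* For every $A\in\mathcal A$,
$$G_\lambda(A\cap T_b)\ge-101R_b(\lambda).\tag{15}$$
If $\lambda\le\lambda_b$, this follows from (12). Otherwise $\lambda_b<\lambda\le\lambda_b+\delta_b$, and the left side is at least $-R_b(\lambda_b)-\delta_b2^b=-101R_b(\lambda_b)$.

*Large stages.* Here $\lambda\le\lambda_b$, so (12) gives $G_\lambda(A\cap T_b)\ge-R_b(\lambda)$ for every $A\in\mathcal A$.

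A large stage $b<a$ ended with fewer than $k\le\min(2^b,n)$ tests in total. It must have stopped by rule (ii), and hence
$$G_\lambda(T_b\cap D_b)\ge6R_b(\lambda_b)\ge6R_b(\lambda).$$
It follows that $G_\lambda(T_b)\ge5R_b(\lambda)$. Likewise $G_\lambda(T_b\setminus C)\ge5R_b(\lambda)$ whenever $|C|\le2^b$, because $C$ is then disjoint from $D_b$. By Markov's inequality, $|C|>2^b$ has probability at most $1/100$. So for every large $b<a$,
$$\min\big\{G_\lambda(T_b),\ E\,G_\lambda(T_b\setminus C)\big\}\ge4.9\,R_b(\lambda).\tag{16}$$

*Summation.* Let $\Sigma=\sum_{b\text{ small}}R_b(\lambda)$. The small stages contribute at most $202\,\Sigma$ to (14), counting the first term when $d$ is small. If there are large stages, then $a$ is large. They contribute at most
$$3R_a(\lambda)-4.9\sum_{b<a,\ b\text{ large}}R_b(\lambda),$$
counting the first term when $d$ is large. Now $3R_a\le3\sqrt2\,R_{a-1}<4.9\,R_{a-1}$. The last display is therefore negative if $a-1$ is large, and at most $5\,\Sigma$ if $a-1$ is small. The same estimates apply to $\lambda k-Q(k)=-\sum_{b\le a}G_\lambda(T_b)$. Consequently,
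$$H^*(k)-Q(k)\le207\,\Sigma,\qquad\lambda k-Q(k)\le207\,\Sigma.\tag{17}$$

Put $\Gamma=\kappa\ell L^2$, and let $c_1,c_2,c_3$ denote absolute constants. There are at most $4L$ stages, and small stages have $2^b<100k$. Summing a geometric series gives
$$\Sigma\le c_1\big(\sqrt{\Gamma\lambda k}+\Gamma\big).$$
The second inequality in (17) then implies $\lambda k\le2Q(k)+c_2\Gamma$. Substituting this into the first gives
$$H^*(k)-Q(k)\le c_3\big(\sqrt{\Gamma Q(k)}+\Gamma\big).$$

If $Q(k)\ge H^*(k)$, there is nothing to prove. If $Q(k)<H^*(k)$ and $H^*(k)\ge\Gamma$, the right side is at most $2c_3\sqrt{\Gamma H^*(k)}$. If $H^*(k)<\Gamma$, then $H^*(k)-Q(k)\le H^*(k)\le\sqrt{\Gamma H^*(k)}$.

Finally, $\ell\le20\log(mn/\alpha)$, and the event $\mathcal E$ does not depend on $k$. This proves (3). ∎

## Appendix B: Proof of Theorem 2

*The rankings.* Divide the library into $g$ groups, each made of $\kappa$ ordered blocks of $w$ ligands. There is one algorithm for each way of choosing a block from every group. It lists the first members of its $g$ blocks in group order, then their second members, and so on. All other ligands follow in any order. For $t\le k$, the union of the top $t$ lists has exactly $\kappa t$ members. Since $n=\kappa k$, the effective number of algorithms is $\kappa$.

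*The activities.* Let $p=h/k$ and $\varepsilon=k^{-1}\sqrt{\kappa gh/200}$. The conditions on $h$ give $\varepsilon\le p\le1/4$. Each block is independently *rich* with probability $1/\kappa$, and *ordinary* otherwise. Given the types, activities are independent Bernoulli variables, with mean $p+\varepsilon$ in rich blocks and $p$ in ordinary blocks. The Kullback–Leibler divergence between the two Bernoulli laws satisfies
$$\mathrm{kl}(p,p+\varepsilon)\le\frac{\varepsilon^2}{(p+\varepsilon)(1-p-\varepsilon)}\le\frac{2\varepsilon^2}{p}=\frac{\kappa}{100w}.$$

Let $j^*$ be an algorithm, determined by the types, that chooses a rich block in every group that has one. A group has a rich block with probability $1-(1-1/\kappa)^\kappa\ge0.632$. Therefore
$$h+0.632\,\varepsilon k\le E\,H_{j^*}(k)\le2h.\tag{18}$$

*An arbitrary procedure.* By conditioning on its random numbers, we may take the procedure to be deterministic. Fix a block, and let $M\le w$ be the number of the first $k$ tests that fall in it. Consider the record of these $k$ tests together with the types of all other blocks. Let $f_0$ and $f_1$ be its probability mass functions given that the fixed block is ordinary or rich, and let $E_0$ and $E_1$ be the corresponding expectations.

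Squared Hellinger distance is at most Kullback–Leibler divergence. By the chain rule for the divergence,
$$\sum\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le E_0M\cdot\mathrm{kl}(p,p+\varepsilon)\le\frac{\kappa\,E_0M}{100w}.$$
The triangle inequality in $L^2$, applied to $\sqrt{Mf_1}$ and $\sqrt{Mf_0}$, now gives
$$\sqrt{E_1M}\le\sqrt{E_0M}+\Big\{w\sum\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\Big\}^{1/2}\le\Big(1+\frac{\sqrt\kappa}{10}\Big)\sqrt{E_0M}.$$

Square this inequality and sum over blocks. The ratio of the expected number of tests in rich blocks to the expected number in ordinary blocks is at most
$$\frac{(1+\sqrt\kappa/10)^2}{\kappa-1}\le1.31,$$
since the left side is decreasing in $\kappa\ge2$. The expected number of tests in rich blocks is thus at most $0.568k$.

Given the types and all earlier results, a newly tested ligand is active with probability $p+\varepsilon$ or $p$, according to its block. Hence $E\,Q(k)\le h+0.568\,\varepsilon k$. Together with (18),
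$$E\{H_{j^*}(k)-Q(k)\}\ge0.064\sqrt{\kappa gh/200}\ge\frac{\sqrt{\kappa gh}}{230}.$$
Since $g=\log m/\log\kappa$, this proves the theorem. ∎
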